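\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\En}{\mathcal{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}

\title{The Spectral Gap of a Polynomial Sub-Laplacian Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Invertibility of the sub-Laplacian has been proposed as a linear test for the controllability of a driftless system, and its spectral gap as a numerical degree of controllability. We show that no algorithm can carry out this test, even for polynomial systems with rational coefficients that are known to be exactly controllable. For every recursively enumerable set $S$ we construct one such system, bracket generating of order four, whose Neumann sub-Laplacian on the Euclidean unit ball centered at $(n,0,\dots,0)$ has a spectral gap if and only if $n\in S$.

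On $\Rd$ with the Gaussian weight we determine all possible values of the gap of a polynomial system. They are exactly the nonnegative upper semicomputable numbers, and all are attained by fully actuated systems in one fixed dimension. In this weighted setting no algorithm distinguishes gap $0$ from gap $1$, the gap of a single system can be a noncomputable number, and invertibility is $\Sigma^0_2$-complete.
\end{abstract}

\section{Introduction}

Let $g_1,\dots,g_m$ be smooth vector fields on $\Rd$, and consider the driftless control system
\begin{equation}\label{eq:sys}
\dot x(t)=\sum_{i=1}^m u_i(t)\,g_i(x(t)),\qquad x(t)\in\Omega,
\end{equation}
in a connected open set $\Omega$ equipped with a probability measure $\mu$. Write $X_i=g_i\cdot\nabla$, and let $X_i^*$ be the formal adjoint in $L^2(\mu)$. The \emph{sub-Laplacian} of the system is $\Delta_H=-\sum_iX_i^*X_i$, with Neumann boundary conditions. Its \emph{spectral gap} is
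\begin{equation}\label{eq:gap}
\lambda=\inf_{f\text{ nonconstant}}\frac{\En(f)}{\Var_\mu f},\qquad \En(f)=\sum_{i=1}^m\int_\Omega|X_if|^2\,d\mu .
\end{equation}
The operator has a bounded inverse on the space $L^2_\perp$ of mean zero functions precisely when $\lambda>0$. We write $\lambda_\Omega$ when $\Omega$ is bounded and $\mu$ is normalized Lebesgue measure, and $\lambda_\gamma$ when $\Omega=\Rd$ and $\mu$ is the standard Gaussian measure $\gamma$.

For bracket generating systems, $\Delta_H$ is hypoelliptic \cite{Hor}, and the Poincar\'e inequality holds on small balls of the control metric \cite{Jer}. Invertibility is known on domains satisfying an $\epsilon$--$\delta$ condition in that metric; see \cite{GN,Nhi} and the discussion in \cite{Ela}. This covers the $C^{1,1}$ domains in Carnot groups of step two \cite{MM}. Khesin and Lee \cite{KL} used $\Delta_H^{-1}$ to build feedback laws that transport densities. Elamvazhuthi proved the following converse.

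\begin{theorem}\label{thm:ela}
\textbf{(\cite{Ela} A spectral gap gives approximate controllability)}
If $\lambda_\Omega>0$, then every open ball centered in $\Omega$ can be reached from almost every point of $\Omega$.
\end{theorem}

The motivation in \cite{Ela} is computational. Invertibility is offered there as a linear and convex test for a nonlinear property, and $\lambda$ as a degree of controllability, with $\Delta_H$ in the role of the controllability Gramian. A weighted version is proposed for $\Omega=\Rd$. This raises two questions: can the test be carried out, and can $\lambda$ be computed?

To pose them we need systems with a finite description. We call \eqref{eq:sys} a \emph{polynomial system} if the components of the $g_i$ are polynomials with rational coefficients. For such systems, exact controllability in a unit ball with rational center, or in $\Rd$, is decidable by classical algebraic methods (Remark \ref{rem:dec}). We show that the linear test is undecidable. It is therefore strictly harder than the nonlinear problem it is meant to test.

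\subsection{The test on a bounded domain}

Our first result is in the setting of Theorem \ref{thm:ela}, with the simplest domains. For $n\in\N=\{0,1,\dots\}$, let $\Omega_n$ be the open Euclidean unit ball centered at $(n,0,\dots,0)$.

\begin{theorem}\label{thm:ball}
\textbf{(Main result I: Invertibility on balls is undecidable)}
Let $S\subseteq\N$ be recursively enumerable. There is a polynomial system on some $\Rd$, with $m\le d$, whose brackets of length at most four span $\Rd$ at every point, and such that for all $n\in\N$,
\[
\Delta_H\text{ is invertible on }L^2_\perp(\Omega_n)\quad\Longleftrightarrow\quad n\in S .
\]
\end{theorem}

By the Chow--Rashevskii theorem, this system is exactly controllable inside every $\Omega_n$.

\begin{corollary}\label{cor:ball}
\textbf{(No effective bound for the inverse)}
There is a bracket generating polynomial system for which no algorithm decides, given $n$, whether $\lambda_{\Omega_n}>0$. For this system no computable function $b:\N\to\N$ satisfies $\|\Delta_H^{-1}\|\le b(n)$ on all the balls $\Omega_n$ where the inverse exists.
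\end{corollary}

So no effectively checkable condition on the domain and the vector fields can replace the $\epsilon$--$\delta$ hypothesis and be both necessary and sufficient.

The computation takes place on the characteristic set, the part of $\partial\Omega_n$ where all the $g_i$ are tangent to the boundary. One vector field restricts there to a flow which searches for a solution of a Diophantine equation. If the search never succeeds, the flow has an orbit along which nearby volume first grows and then decays. This produces almost invariant functions of small support. If the search succeeds, there is no such orbit and a Hardy inequality holds near the boundary.

\subsection{The weighted test on the whole space}

For the Gaussian weight we determine exactly which numbers are degrees of controllability. A number $\alpha\ge0$ is \emph{upper semicomputable} if $\alpha=\inf_jq_j$ for a computable sequence of rationals $q_j\geq 0$. A system is \emph{fully actuated} if the $g_i$ span $\Rd$ at every point. In that case $\Delta_H$ is elliptic and controllability is obvious.

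\begin{theorem}\label{thm:gauss}
\textbf{(Main result II: The possible values of the Gaussian spectral gap)}
The gap $\lambda_\gamma$ of every polynomial system is upper semicomputable. Conversely, there is an algorithm which, given a program for a sequence of rationals $q_j\ge0$, outputs a fully actuated polynomial system with
\[
\lambda_\gamma=\inf_j q_j .
\]
The dimension, the number of vector fields and a bound on their degrees do not depend on the input.
\end{theorem}

The systems constructed here have $m>d$, and their vector fields are not globally Lipschitz.

\begin{corollary}\label{cor:gauss}
\textbf{(The Gaussian degree of controllability cannot be approximated)}
For fully actuated polynomial systems of a certain fixed dimension and bounded degree, the following hold.
\begin{enumerate}
\item No algorithm decides whether $\lambda_\gamma=0$ or $\lambda_\gamma=1$, given that one of the two holds.
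\item There is a single system for which $\lambda_\gamma$ is a noncomputable real number.
\item The property $\lambda_\gamma>0$ is $\Sigma^0_2$-complete. In particular, it remains undecidable with an oracle for the halting problem.
\end{enumerate}
\end{corollary}

For the system in the second item, the Galerkin approximations by polynomials converge to $\lambda_\gamma$, but at no computable rate.

The closest earlier results that we know of concern other classes of operators. Cubitt, P\'erez-Garc\'ia and Wolf \cite{CPW} proved that the spectral gap of a quantum lattice system is undecidable, and Xu et al.\ \cite{Xu} showed that the bulk gap can be certified from above but not from below. These results concern limits with infinitely many degrees of freedom. Colbrook and Hansen \cite{CH} classify spectral problems for operators given by infinitely much data, such as samples of their coefficients. Kieu \cite{Kie} encoded Diophantine equations in ground state energies by substituting number operators for the unknowns, which gives differential operators of high order. A sub-Laplacian has order two, so that encoding is not available. In control theory, global asymptotic stability of polynomial vector fields was recently shown to be undecidable \cite{SLL}.

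Several of our tools are borrowed. The passage from Diophantine equations to real functions by means of sines is due to Richardson \cite{Ric}, and the removal of the constant $\pi$ from it to Laczkovich \cite{Lac}. Stereographic compactification of a polynomial flow that performs a computation appears in \cite{CMP}. Lemma \ref{lem:mane} is a scalar form of an argument going back to Ma\~n\'e \cite{Man}; see also \cite{CL}.

\section{Notation and Background}

Functions are real valued, and $\|\cdot\|$ is the $L^2$ norm for the measure under discussion. Let $WH^1$ be the space of $f\in L^2(\mu)$ whose distributional derivatives $X_if$ lie in $L^2(\mu)$. The infimum in \eqref{eq:gap} is taken over this space. The form $\En$ is closed on $WH^1$, and $-\Delta_H$ is the associated self-adjoint operator. By Friedrichs' lemma \cite{Fri}, mollifications of $f\in WH^1$ converge to $f$ locally in $WH^1$. This justifies the usual product and chain rules.

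If $f$ is supported in a set of measure $\varepsilon$, then $\Var_\mu f\ge(1-\varepsilon)\|f\|^2$. Therefore
\begin{equation}\label{eq:small}
\mu(\operatorname{supp}f_\delta)\to0\quad\Longrightarrow\quad\lambda\le\liminf_{\delta\to0}\En(f_\delta)/\|f_\delta\|^2 .
\end{equation}
Throughout, $\chi\in C_c^\infty(-1,1)$ is a fixed function equal to $1$ near $0$. We use the Gaussian Poincar\'e inequality $\Var_\gamma f\le\|\nabla f\|^2$ and the next two theorems.

\begin{theorem}\label{thm:sub}
\textbf{(\cite{Hor} Subelliptic estimate)}
Suppose the system is bracket generating, and let $K$ be compact. There are $\epsilon,C>0$ such that $\|f\|_{H^\epsilon}\le C(\|f\|+\sum_i\|X_if\|)$ for all smooth $f$ supported in $K$, the norms being those of Lebesgue measure.
\end{theorem}

By Rellich's theorem, the restriction $WH^1(\Omega)\to L^2(K)$ is then compact for compact $K\subset\Omega$.

\begin{theorem}\label{thm:mrdp}
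\textbf{(\cite{Mat} Davis--Putnam--Robinson--Matiyasevich)}
Let $i\in\{1,2\}$. From a program enumerating a set $S\subseteq\N^i$ one can compute a polynomial $Q$ with integer coefficients such that $S$ is the projection, to the first $i$ coordinates, of the set of zeros of $Q$ in natural numbers. The number of variables and a bound on the degree can be chosen independently of $S$.
\end{theorem}

The last sentence follows from the existence of a universal Diophantine equation. By the four squares theorem, the same statement holds with zeros in integers.

\begin{definition}
\textbf{(Modulus)}
Let $Q(\nu,y)$ be a polynomial with integer coefficients, where $y\in\R^k$ and the parameter $\nu\in\R$ may be absent. A \emph{modulus} for $Q$ is a polynomial $M(\nu,y)\ge4+|y|^2$ with integer coefficients such that
\[
|y'-y|_\infty\le1/M(\nu,y)\quad\Longrightarrow\quad|Q(\nu,y')-Q(\nu,y)|\le\tfrac12 .
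\]
\end{definition}

By the mean value theorem, $C(1+\nu^2+|y|^2)^{1+\deg Q}$ is a modulus for an integer $C$ computable from $Q$.

\begin{lemma}\label{lem:usc}
For a polynomial system, $\lambda_\gamma$ is the infimum of $\En(f)/\Var_\gamma f$ over the nonconstant polynomials $f$ with rational coefficients. Hence $\lambda_\gamma$ is upper semicomputable, and $\lambda_\gamma>0$ is a $\Sigma^0_2$ property of the system.
\end{lemma}

\begin{proof}
Bounded functions are dense in $WH^1$, since $T\tanh(f/T)\to f$ as $T\to\infty$. If $f$ is bounded, then $\chi(|x|/T)f\to f$ in $WH^1$, because $g_i\in L^2(\gamma)$. After mollification, $C_c^\infty(\Rd)$ is dense.

A function in $C_c^\infty(\Rd)$ lies in the domain of every power of the Ornstein--Uhlenbeck operator. Each $X_i$ is a polynomial in creation and annihilation operators, so it is bounded from one of these domains to $L^2(\gamma)$. Thus the Hermite expansion of such a function converges in $WH^1$, and rational polynomials are dense.

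For a rational polynomial $f$, both $\En(f)$ and $\Var_\gamma f$ are rational and can be computed. Finally, $\lambda_\gamma>0$ means that there exists $l\in\N$ such that $\Var_\gamma f\le l\,\En(f)$ for all such $f$.
\end{proof}

\section{Proof of the main results}

\subsection{Bounded domains}

Fix a recursively enumerable set $S\subseteq\N$. We first construct one trajectory which searches for a witness that $n\in S$.

\begin{lemma}\label{lem:scan}
There are a polynomial map $A(\tau,p)$ with $A(0,0)=0$ and a polynomial $R(\nu,\tau,p)$, both with integer coefficients, with the following properties. The solution of $p'=A(\tau,p)$, $p(0)=0$, exists on $\R$. For $n\in\N$ the function $F_n(\tau)=R(n,\tau,p(\tau))$ is even, and:
\begin{enumerate}
\item if $n\notin S$, then $F_n\le0$;
\item if $n\in S$, then there are $c>0$ and $\tau_i\to+\infty$ with $F_n\ge c$ on $[\tau_i,\tau_i+c]$.
\end{enumerate}
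\end{lemma}

\begin{proof}
Choose $Q(\nu,y)$ such that $n\in S$ if and only if $Q(n,\cdot)$ has a zero in $\N^k$. Let $M$ be a modulus, put $L=M\cdot(1+y_1+\dots+y_k)$, and define
\[
\Phi(\nu,y_0,y)=1-(y_0-3)^2-4Q^2-L^2\Big(\sin^2y_0+\sum_{j=1}^k\sin^2(y_0y_j)\Big).
\]
Suppose $\Phi(n,y_0,y)>0$ with $y\in[0,\infty)^k$. Then $y_0\in(2,4)$ and $|\sin y_0|<1/L$, so $|y_0-\pi|\le2/L$. Hence
\[
2\dist(y_j,\N)\le|\sin\pi y_j|\le(1+2y_j)/L\le2/M .
\]
Since $|Q(n,y)|<\frac12$, the nearest point $\bar y\in\N^k$ has $|Q(n,\bar y)|<1$. So $Q(n,\bar y)=0$ and $n\in S$. Conversely, if $\bar y\in\N^k$ is a zero of $Q(n,\cdot)$, then $\Phi(n,\pi,\bar y)=1-(\pi-3)^2>0$.

Let $\ell_0,\dots,\ell_k$ be distinct primes, and set
\[
y_j(\tau)=\frac{1-\cos(\sqrt{\ell_j}\,\tau)}{1-\cos\tau+(1+\tau^2)^{-1}}\ge0,\qquad
F_n(\tau)=\Phi(n,y_0(\tau),\dots,y_k(\tau)).
\]
This function is even and has the first property. If $n\in S$, choose angles $\theta,\theta_0,\dots,\theta_k$ with $\cos\theta\neq1$ such that the numbers $(1-\cos\theta_j)/(1-\cos\theta)$ are the coordinates of $(\pi,\bar y)$. By Kronecker's theorem there are $\tau_i\to\infty$ with $\tau_i\to\theta$ and $\sqrt{\ell_j}\,\tau_i\to\theta_j$ modulo $2\pi$. Then $F_n(\tau_i+\cdot)$ converges uniformly near $0$ to a continuous function that is positive at $0$. This gives the second property.

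It remains to find $A$ and $R$. Consider the following list of functions of $\tau$: the functions $\cos\tau$ and $\cos(\sqrt{\ell_j}\,\tau)$ and their first derivatives; $(1+\tau^2)^{-1}$; the reciprocal of the denominator of $y_j$; and the sines and cosines of $y_0$ and of $y_0y_1,\dots,y_0y_k$. Each takes an integer value at $0$. The derivative of each is an integer polynomial in $\tau$ and the members of the list. Let $p(\tau)$ be the vector of these functions minus its first order Taylor polynomial at $0$. Then $p'=A(\tau,p)$ with $p(0)=p'(0)=0$, and $F_n$ is an integer polynomial in $n$, $\tau$ and $p$.
\end{proof}

Next we place this trajectory in a flow on a compact manifold. All orbits of the flow must be controlled, since any one of them could close the gap.

\begin{lemma}\label{lem:flow}
On some product of spheres $Z=\mathbb S^l\times\mathbb S^1$ there are a function $\omega$ and vector fields $G_\nu$, $\nu\in\R$, with the following properties. Both are given by rational polynomials in the ambient coordinates, and $G_\nu$ is also polynomial in $\nu$. For $n\in\N$, the function $\omega$ has nonzero limits $\omega_\pm$ as $t\to\pm\infty$ along every orbit of $G_n$. There is an orbit with $\omega_->0>\omega_+$ if and only if $n\notin S$.
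\end{lemma}

\begin{proof}
\emph{The first factor.} On the space $\R^l$ of pairs $(\tau,q)$ consider the vector field $V$ given by
\[
\dot\tau=\tau,\qquad\dot q=-q+A(\tau,\tau q).
\]
On $\{\tau=0\}$ it reduces to $\dot q=-q$. Along any other orbit, $\tau q$ solves $p'=A(\tau,p)$ as a function of $\tau$. In particular the curves
\[
\Gamma_\pm=\{(\tau,p(\tau)/\tau):\pm\tau>0\}
\]
are orbits running from the origin $o$ to infinity. In forward time, every orbit tends to $o$ or to infinity.

In backward time, every orbit other than $o$ and $\Gamma_\pm$ tends to infinity. This is clear on $\{\tau=0\}$. If an orbit with $\tau\neq0$ does not tend to infinity, it exists for all negative times, and $(\tau,\tau q)\to(0,0)$ along a sequence. Continuous dependence on initial data then gives $\tau q=p(\tau)$.

Identify $\R^l\cup\{\infty\}$ with $\mathbb S^l=\{(a,v):|a|^2+v^2=1\}$ by $(\tau,q)=a/(1+v)$. Thus $v=1$ at $o$ and $v=-1$ at $\infty$. Since $1+v=2/(1+\tau^2+|q|^2)$, the functions $Va$ and $Vv$ are polynomials in $\tau,q,v$. So for a large integer $D$, both
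\[
(1+v)^DV\qquad\text{and}\qquad E=(1+v)^D\tau^2R(\nu,\tau,\tau q)
\]
are given by polynomials in $(\nu,a,v)$, and both vanish at $o$ and $\infty$. The factor $(1+v)^D$ does not change the oriented orbits in $\R^l$.

\emph{The second factor.} Let $\theta$ be the angle on $\mathbb S^1$. Choose an integer polynomial $B$ with $B(\nu)>4\max_{\mathbb S^l}|E|$ for all $\nu$, and put
\[
G_\nu=(1+v)^DV+\big(B(\nu)(1-\cos\theta)\cos\theta+E\big)\partial_\theta,\qquad\omega=2\sin\theta+v .
\]
We have $\dot\theta>0$ at $\theta=\pm\pi/3$ and $\dot\theta<0$ at $\theta=2\pi/3$. Hence the lift of $\theta$ to $\R$ is bounded along each orbit. Also the arcs $I_0=[-\pi/3,2\pi/3]$ and $I_1=[\pi/3,2\pi/3]$ are forward invariant.

Along every orbit, $E\to0$ as $t\to\pm\infty$. So for large $|t|$, a given angle with $(1-\cos\theta)\cos\theta\ne0$ can be crossed in only one direction. It follows that $\theta$ converges at both ends, necessarily to $0$ or $\pm\pi/2$. Each end of each orbit therefore tends to one of six points, where $\omega$ takes these values:
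\[
\begin{array}{c|ccc}
&\theta=-\pi/2&\theta=0&\theta=\pi/2\\\hline
o&-1&1&3\\
\infty&-3&-1&1
\end{array}
\]
Along an orbit of $G_n$ lying over $\Gamma_\pm$ we have
\begin{equation}\label{eq:kick}
E\,dt=|\tau|F_n(|\tau|)\,d|\tau| .
\end{equation}

\emph{The case $n\notin S$.} Fix a trajectory of the first factor that runs along $\Gamma_+$. There $E\le0$, so $[-\pi/3,0]$ is forward invariant for $\theta$. Start solutions in this arc at times tending to $-\infty$ and pass to a limit. This gives a solution which stays in the arc for all $t\in\R$. The resulting orbit goes from $(o,0)$ to $(\infty,0)$, so $\omega_-=1$ and $\omega_+=-1$.

\emph{The case $n\in S$.} Take an orbit with $\omega_->0$. By the table, $\theta\in I_0$ for very negative times, hence for all times. If $\theta$ ever lies in $I_1$, it tends to $\pi/2$, and $\omega_+>0$.

Otherwise $|\theta|\le\pi/3$ for all times, and the orbit comes from $(o,0)$. It lies over $o$ or over $\Gamma_\pm$. In the first case $\omega_+=1$. In the second case we use $\dot\theta\ge E$. By \eqref{eq:kick}, $\theta$ increases by at least $c^2\tau_i$ while $|\tau|$ crosses $[\tau_i,\tau_i+c]$. This is impossible for large $i$.
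\end{proof}

The next lemma turns this alternative into one about a first order operator.

\begin{lemma}\label{lem:mane}
Let $G$ be a smooth vector field and $\omega$ a smooth function on a closed Riemannian manifold $Z$. Suppose $\omega$ has nonzero limits $\omega_\pm$ along every orbit.
\begin{enumerate}
\item If no orbit has $\omega_->0>\omega_+$, there is $u\in C^\infty(Z)$ with $Gu+\omega u>0$ everywhere.
\item If some orbit has $\omega_->0>\omega_+$, then
\[
\inf_{0\neq h\in C^\infty(Z)}\frac{\|Gh-\frac12(\omega-\dv G)h\|}{\|h\|}=0 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $J_t(z)=\exp\int_0^t\omega(e^{sG}z)\,ds$. Then $\partial_tJ_t=GJ_t+\omega J_t$.

In the first case every orbit has $\omega_+>0$ or $\omega_-<0$, so $J_t+J_{-t}\to\infty$ pointwise as $t\to\infty$. Suppose there is no $u$ as claimed. Then the linear space $\{Gu+\omega u:u\in C^\infty(Z)\}$ misses the open cone of positive functions in $C(Z)$. By the Hahn--Banach theorem it is annihilated by a probability measure $\beta$. Thus $\int J_t\,d\beta=1$ for all $t\in\R$, which contradicts Fatou's lemma.

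In the second case let $z_0$ lie on the given orbit. Then $J_t(z_0)$ is integrable over $t\in\R$. The orbit is neither stationary nor periodic. So its piece $|t|\le T$ lies in a flow box with coordinates $(t,w)$, in which $G=\partial_t$ and $z_0=(0,0)$. The volume is $\exp(\int_0^t\dv G)\,dt\,dw$ for a smooth measure $dw$ on the transversal. Take
\[
h=\chi(t/T)\,b(w)\exp\Big(\frac12\int_0^t(\omega-\dv G)\Big).
\]
As the support of the smooth function $b$ shrinks to $w=0$, the square of the quotient in the statement tends to
\[
\frac{T^{-2}\int\chi'(t/T)^2J_t(z_0)\,dt}{\int\chi(t/T)^2J_t(z_0)\,dt}.
\]
This tends to $0$ as $T\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ball}]
\emph{The system.} Rescale the two spheres in Lemma \ref{lem:flow}, so that
\[
Z=\{z=(z',z'')\in\R^{l+1}\times\R^2:|z'|=\tfrac35,\ |z''|=\tfrac45\}\subset\R^N,\qquad N=l+3 .
\]
Put $r=1-|z|^2$ and $\eta=16|z'|^2-9|z''|^2$. Then $Z=\{r=\eta=0\}$.

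Regard $\omega$ and $G_\nu=(G',G'')$ as polynomial objects on $\R^N$, with $G''$ a multiple of the rotation field. Replace $G'$ by $\frac{25}9(|z'|^2G'-(z'\cdot G')z')$. This changes nothing on $Z$, and now $G_\nu$ preserves $|z'|$ and $|z''|$ everywhere. In particular its Euclidean divergence agrees on $Z$ with its intrinsic divergence. Define
\[
s=\frac{N+3}4,\qquad\phi=\frac{\omega-\dv_zG_\nu}{2s},\qquad H=G_\nu-\frac12\phi\,r\,z\cdot\nabla_z .
\]
Then
\begin{equation}\label{eq:H}
Hr=\phi|z|^2r,\qquad H\eta=-\phi\,r\,\eta .
\end{equation}
On $\Rd$, with $d=2N+1$ and coordinates $(\nu,x,z)\in\R\times\R^N\times\R^N$, take the $N+4\le d$ polynomial vector fields
\[
\partial_\nu,\quad\partial_{x_1},\dots,\partial_{x_N},\quad H,\quad U_1=\sum_{j=1}^Nx_j^3\,\partial_{z_j},\quad U_2=\eta^2\,z\cdot\nabla_z .
\]
Since $[\partial_{x_j},[\partial_{x_j},[\partial_{x_j},U_1]]]=6\partial_{z_j}$, the brackets of length at most four span everywhere.

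Fix $n$, and write $G=G_n|_Z$ and $\xi=(\nu-n,x)\in\R^{N+1}$. Then $\Omega_n=\{\rho>0\}$, where $\rho=r-|\xi|^2$. Put $\Sigma=\{\xi=0,\ z\in Z\}\subset\partial\Omega_n$. Applying $\partial_\nu$, $\partial_{x_j}$ and $U_2$ to $\rho$ shows that
\begin{equation}\label{eq:nonchar}
\sum_i(X_i\rho)^2>0\quad\text{on }\partial\Omega_n\setminus\Sigma .
\end{equation}

\emph{If $n\in S$, there is a gap.} The field
\[
Y=H+\tfrac12\phi|z|^2\,\xi\cdot\nabla_\xi
\]
is a combination of the $X_i$ with smooth coefficients. By \eqref{eq:H}, $Y\rho=\phi|z|^2\rho$. On $\Sigma$ we have $Y=G$ and
\[
\dv Y=\dv G+\phi+\tfrac{N+1}2\phi=\omega .
\]
Take $u$ from Lemma \ref{lem:mane}, extend it smoothly to $\Rd$, and set
\[
W=uY+C_0\,\rho\sum_i(X_i\rho)X_i .
\]
On $\partial\Omega_n$ we have $\dv W=\dv(uY)+C_0\sum_i(X_i\rho)^2$. On $\Sigma$ the first term equals $Gu+\omega u>0$. By \eqref{eq:nonchar} and compactness, $\dv W>0$ on all of $\partial\Omega_n$ if $C_0$ is large. Hence $\dv W\ge c>0$ on $\Omega_n\setminus K$ for some compact $K\subset\Omega_n$.

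We also have $|W\rho|\le C\rho$ in $\Omega_n$. So $W(1-\chi(\rho/\varepsilon))$ is bounded uniformly in $\varepsilon$ and vanishes outside $\{\rho<\varepsilon\}$. Integrate by parts with the cutoff $1-\chi(\rho/\varepsilon)$ and let $\varepsilon\to0$. For every $f\in WH^1(\Omega_n)$ this gives
\[
\int_{\Omega_n}f^2\dv W\,d\mu=-2\int_{\Omega_n}f\,Wf\,d\mu\le C\|f\|\,\En(f)^{1/2}.
\]
Consequently
\begin{equation}\label{eq:hardy}
\|f\|^2\le C\big(\En(f)+\|f\|^2_{L^2(K)}\big).
\end{equation}

Suppose $\lambda_{\Omega_n}=0$. Take mean zero functions $f_j$ with $\|f_j\|=1$ and $\En(f_j)\to0$. By Theorem \ref{thm:sub}, a subsequence converges in $L^2(K)$. By \eqref{eq:hardy}, applied to differences, it converges in $L^2(\Omega_n)$. The limit has mean zero and norm one. As a distribution it is annihilated by the $X_i$, hence by their brackets, so it is constant. This is a contradiction.

\emph{If $n\notin S$, there is no gap.} Let $\Pi(z)=(\frac35z'/|z'|,\frac45z''/|z''|)$. Near $Z$, the map $(\Pi,r,\eta)$ is a diffeomorphism onto a neighborhood of $Z\times\{0\}$ in $Z\times\R^2$. In these coordinates Lebesgue measure has a smooth positive density depending only on $(r,\eta)$. For nonzero $h\in C^\infty(Z)$ and $\psi\in C_c^\infty(0,\infty)$, put
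\[
f_\delta=h(\Pi(z))\,\psi(r/\delta)\,\chi(\eta/\delta).
\]
This function is smooth on $\overline{\Omega_n}$ for small $\delta$, and does not depend on $\nu$ or $x$.

On its support in $\Omega_n$ we have $r,\eta=O(\delta)$, $|\xi|=O(\delta^{1/2})$ and $|\nabla f_\delta|=O(\delta^{-1})$. Hence $U_1f_\delta=O(\delta^{1/2})$ and $U_2f_\delta=O(\delta)$. By \eqref{eq:H}, with $\varrho=r/\delta$,
\[
Hf_\delta=\big((Gh)\,\psi(\varrho)+\phi h\,\varrho\psi'(\varrho)\big)\chi(\eta/\delta)+O(\delta^{1/2}).
\]
Here $h$, $Gh$ and $\phi$ are evaluated at $\nu=n$ and $\Pi(z)$. The expression in parentheses equals
\[
(Gh-s\phi h)\,\psi+\phi h\,(\varrho\psi'+s\psi).
\]

Integration over the ball $|\xi|^2<r$ contributes a constant times $r^{(N+1)/2}=r^{2s-1}$. The measure of the support of $f_\delta$ is comparable to $\|f_\delta\|^2$ and tends to $0$. So \eqref{eq:small} gives
\[
\lambda_{\Omega_n}^{1/2}\le\frac{\|Gh-s\phi h\|_{L^2(Z)}}{\|h\|_{L^2(Z)}}
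+\max_\Sigma|\phi|\;\frac{\|\varrho\psi'+s\psi\|_{L^2(\varrho^{2s-1}d\varrho)}}{\|\psi\|_{L^2(\varrho^{2s-1}d\varrho)}} .
\]
For $\psi=\varrho^{-s}\chi(\varepsilon\log\varrho)$, the second term is $O(\varepsilon)$. Since $s\phi=\frac12(\omega-\dv G)$, the first term can be made arbitrarily small by Lemmas \ref{lem:flow} and \ref{lem:mane}. Thus $\lambda_{\Omega_n}=0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ball}]
Take $S$ recursively enumerable and not recursive. The first assertion follows at once.

Suppose a computable bound $b$ exists, so that $b(n)\lambda_{\Omega_n}\ge1$ for $n\in S$. For $n\notin S$, the test functions above can be approximated in $C^1(\overline{\Omega_n})$ by rational polynomials. Hence $n\notin S$ if and only if some rational polynomial $f$ satisfies $b(n)\En(f)<\Var_\mu f$ on $\Omega_n$. Both sides can be computed, so the complement of $S$ is recursively enumerable. This contradicts the choice of $S$.
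\end{proof}

\subsection{The Gaussian weight}

In this subsection, norms are Gaussian unless stated otherwise. We first realize the desired number as the bottom of the spectrum for one vector field and a potential. We then produce the effect of the potential by vector fields alone.

\begin{lemma}\label{lem:pot}
Let $\beta\in[0,1]$. From a program enumerating
\[
S_\beta=\{(a,b)\in\N^2:b\ge1,\ a-1>\beta b\}
\]
one can compute a vector field $V$ and a map $P=(P_1,\dots,P_l)$ on $\R^N$, both polynomial with integer coefficients, such that
\begin{equation}\label{eq:pot}
\inf_{0\ne\varphi\in C_c^\infty(\R^N)}\frac{\|V\varphi\|^2+\|\,|P|\varphi\|^2}{\|\varphi\|^2}=\beta^2 .
\end{equation}
The numbers $N$ and $l$ and a bound on the degrees are absolute constants.
\end{lemma}

\begin{proof}
By Theorem \ref{thm:mrdp}, compute $Q(y)$ whose zeros in $\Z^k$ project onto $S_\beta$ under $y\mapsto(y_1,y_2)$. Let $M=M(y)$ be a modulus for $Q$, and put $K=M^4$. Use the variables
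\[
(t,v,y,z)\in\R\times\R\times\R^k\times\mathbb C^k=\R^N,
\]
and let $\Theta_j$ be the rotation field in the plane of $z_j$. Define
\[
V=5M\Big((1+K^2t^2)\,\partial_t+2K\sum_{j=1}^ky_j\Theta_j\Big).
\]
Let the components of $P$ be $v$, $5MQ$, $5M(y_2v-y_1)$, and the real and imaginary parts of the $5M(z_j-1)$.

Put $\zeta_j=z_je^{-2iy_j\arctan Kt}$. The change of variables $(t,v,y,z)\mapsto(t,v,y,\zeta)$ is a diffeomorphism that preserves $\gamma$. In the new variables,
\[
V=5M(1+K^2t^2)\,\partial_t,\qquad|z_j-1|=|\zeta_j-e^{-2iy_j\arctan Kt}| .
\]
Moreover,
\begin{equation}\label{eq:arctan}
|e^{-2iy_j\arctan Kt}-e^{\mp i\pi y_j}|\le\frac{2|y_j|}{K|t|}\qquad\text{for }\pm t>0 .
\end{equation}
Thus along an orbit of $V$ the point $z_j$ turns through the angle $2\pi y_j$, almost entirely near $t=0$. It can be close to $1$ on both sides only if $y_j$ is close to an integer.

\emph{Lower bound.} Fix $(v,y,\zeta)$. By Fubini's theorem it suffices to bound the quotient in \eqref{eq:pot} for functions of $t$ alone. The bound $\beta^2$ is immediate if $|v|\ge\beta$, or $5M|Q|\ge1$, or $5M|y_2v-y_1|\ge1$. Assume that none of these holds.

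Suppose $|y-\bar y|_\infty\le1/M$ for some $\bar y\in\Z^k$. Then $|Q(\bar y)|<1$, so $Q(\bar y)=0$ and $(\bar y_1,\bar y_2)\in S_\beta$. Since $|v|\le1$ and $M\ge4$, we also have $|\bar y_2v-\bar y_1|\le\frac1{5M}+\frac2M<1$. Thus $\bar y_2v>\bar y_1-1>\beta\bar y_2$, which contradicts $|v|<\beta$.

Hence $\dist(y_j,\Z)>1/M$ for some $j$, and $|e^{i\pi y_j}-e^{-i\pi y_j}|>4/M$. One of the two points $e^{\pm i\pi y_j}$ is at distance more than $2/M$ from $\zeta_j$. Since $2|y_j|/K\le1/M$, \eqref{eq:arctan} gives $|z_j-1|\ge1/M$ on one of the half-lines $I=\{\pm t\ge1\}$. So $|P|\ge5$ on $I$, and $\gamma(I)>1/9$.

Let $\bar\varphi$ be the Gaussian mean of $\varphi=\varphi(t)$. Then $\|\varphi-\bar\varphi\|\le\|\varphi'\|$, and so $|\bar\varphi|\le3(\|\varphi\|_{L^2(I)}+\|\varphi'\|)$. Therefore
\[
\|\varphi\|^2\le\big(4\|\varphi'\|+3\|\varphi\|_{L^2(I)}\big)^2\le25\big(\|\varphi'\|^2+\|\varphi\|_{L^2(I)}^2\big)\le\|V\varphi\|^2+\|\,|P|\varphi\|^2 .
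\]
As $\beta\le1$, this proves the lower bound.

\emph{Upper bound.} Let $y\in\Z^k$ be a zero of $Q$, and put $v=y_1/y_2$ and $\zeta_j=(-1)^{y_j}$. Let $\varphi$ be $\chi(t/T)$ times a bump function of the other variables. Let the bump concentrate at $(v,y,\zeta)$, and then let $T\to\infty$. The contribution of $V$ disappears, because $1+K^2t^2\in L^2(\gamma)$. By \eqref{eq:arctan}, the infimum in \eqref{eq:pot} is at most
\[
v^2+25M^2\sum_{j=1}^k\int_\R\min\Big(2,\frac{2|y_j|}{K|t|}\Big)^2dt
=v^2+\frac{400M^2}K\sum_{j=1}^k|y_j|\le\Big(\frac{y_1}{y_2}\Big)^2+\frac{400k}{M}.
\]
Choose zeros with $y_2=b$ and $y_1=\lfloor\beta b\rfloor+2$, and let $b\to\infty$. Since $M\ge b^2$, the right side tends to $\beta^2$.
\end{proof}

To remove the potential we use a small auxiliary system. Its gap is exactly $1$, and this value is approached by functions concentrating at a point. On $\R^4$ with coordinate $\sigma$, let $Y_0=\frac12\sigma\cdot\nabla_\sigma$, and let $Y_1,\dots,Y_6$ be the rotation fields $\sigma_a\partial_{\sigma_b}-\sigma_b\partial_{\sigma_a}$, $a<b$.

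\begin{lemma}\label{lem:four}
Every $\psi\in C_c^\infty(\R^4)$ satisfies $\Var_\gamma\psi\le\sum_{i=0}^6\|Y_i\psi\|^2$.
\end{lemma}

\begin{proof}
Let $\psi_0(r)$ be the mean of $\psi$ on the sphere $|\sigma|=r$. The first nonzero eigenvalue of $\mathbb S^3$ is $3$, so $\sum_{i\ge1}\|Y_i\psi\|^2\ge3\|\psi-\psi_0\|^2$. Also $\|Y_0\psi\|\ge\|Y_0\psi_0\|$. It remains to show that $\Var_\gamma\psi_0\le\|Y_0\psi_0\|^2$.

Put $f=\psi_0-\psi_0(\sqrt2)$, $h=1-2/r^2$ and $p=r^5e^{-r^2/2}$. Since $(ph')'=-4r^3e^{-r^2/2}h$, we have
\[
pf'^2-4r^3e^{-r^2/2}f^2=p\Big(f'-\frac{h'}hf\Big)^2+\Big(\frac{4r^4e^{-r^2/2}f^2}{r^2-2}\Big)' .
\]
The function differentiated in the last term is smooth at $\sqrt2$ and vanishes at $0$ and $\infty$. Integration over $(0,\infty)$ gives $\|f\|^2\le\|Y_0f\|^2$, as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
The first assertion is Lemma \ref{lem:usc}. For the converse let $\alpha=\inf_jq_j$. Choose an integer $c\ge1$ with $c^2\ge q_0$, and put $\beta=\sqrt\alpha/c\le1$. A pair $(a,b)$ lies in $S_\beta$ if and only if $a,b\ge1$ and $c^2(a-1)^2>q_jb^2$ for some $j$. So we can enumerate $S_\beta$ and compute $V$ and $P$ as in Lemma \ref{lem:pot}. It suffices to construct a system with gap $\beta^2$, and then multiply its vector fields by $c$.

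Use the variables $(x,s,w,\sigma)\in\R^N\times\R\times\R\times\R^4$, and write $\hat x=(x,s,w)$. The polynomial
\[
\kappa=\big(w^2+(sw-1)^2\big)^2
\]
is everywhere positive and has infimum $0$. The system consists of four groups of vector fields:
\begin{enumerate}
\item[(i)] the field $V$, acting in $x$;
\item[(ii)] the fields $P_j(x)Y_i$, acting in $\sigma$;
\item[(iii)] the fields $\sigma_a\partial_{\hat x_j}$, for all $a$ and $j$;
\item[(iv)] the $N+6$ coordinate fields, each multiplied by $\kappa$.
\end{enumerate}
By (iv) the system is fully actuated.

\emph{Lower bound.} By the proof of Lemma \ref{lem:usc} it suffices to consider $f\in C_c^\infty$. Let $f_0(\hat x)$ be the Gaussian mean of $f$ in $\sigma$, and put $f_1=f-f_0$. Then
\[
\Var_\gamma f=\|f_1\|^2+\Var_\gamma f_0 .
\]
Since $V$ commutes with this mean, $\|Vf\|\ge\|Vf_1\|$. By Lemma \ref{lem:four}, group (ii) contributes at least $\|\,|P|f_1\|^2$ to $\En(f)$. Apply \eqref{eq:pot} to $f_1$ with $(s,w,\sigma)$ fixed. We find that groups (i) and (ii) together contribute at least $\beta^2\|f_1\|^2$.

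In $\R^4$ we have $\int|\sigma|^{-2}d\gamma=\frac12$. By the Cauchy--Schwarz inequality, group (iii) contributes
\[
\int|\sigma|^2|\nabla_{\hat x}f|^2\,d\gamma\ge2\|\nabla_{\hat x}f_0\|^2\ge2\Var_\gamma f_0 .
\]
Therefore $\lambda_\gamma\ge\beta^2$.

\emph{Upper bound.} Fix a nonzero $\varphi\in C_c^\infty(\R^N)$ and a nonzero radial $\psi\in C_c^\infty(\R^4\setminus\{0\})$. Put
\[
f_\delta=\varphi(x)\,\chi\Big(\frac{s-\delta^{-1}}{\delta^2}\Big)\chi\Big(\frac{w-\delta}{\delta^2}\Big)\psi\Big(\frac\sigma{\delta^3}\Big).
\]
On its support, the Gaussian density in $(s,w,\sigma)$ is constant up to a factor $1+O(\delta)$. So the measure of the support is comparable to $\|f_\delta\|^2$, and it tends to $0$. On the support we also have
\[
|\sigma|=O(\delta^3),\qquad\kappa=O(\delta^4),\qquad|\nabla_{\hat x}f_\delta|=O(\delta^{-2}),\qquad|\nabla_\sigma f_\delta|=O(\delta^{-3}).
\]
Hence the fields in groups (iii) and (iv), applied to $f_\delta$, are $O(\delta)$. The rotation fields annihilate $\psi$. By \eqref{eq:small},
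\[
\lambda_\gamma\le\frac{\|V\varphi\|^2+c_\psi\|\,|P|\varphi\|^2}{\|\varphi\|^2},\qquad c_\psi=\frac{\int|Y_0\psi|^2\,d\sigma}{\int\psi^2\,d\sigma},
\]
where $d\sigma$ is Lebesgue measure. For $\psi=|\sigma|^{-2}\chi(\varepsilon\log|\sigma|)$ we have $c_\psi\to1$ as $\varepsilon\to0$. Taking the infimum over $\varphi$ gives $\lambda_\gamma\le\beta^2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gauss}]
Given a Turing machine, let $q_j=0$ if it halts within $j$ steps, and $q_j=1$ otherwise. Theorem \ref{thm:gauss} gives a system with gap $0$ if the machine halts and gap $1$ if it does not. This proves the first item.

If $S$ is recursively enumerable and not recursive, then $\sum_{n\notin S}4^{-n}$ is upper semicomputable and not computable. This proves the second item.

For the third, take any program that enumerates a set. Let $q_j=2^{-k_j}$, where $k_j$ is the number of distinct elements listed in $j$ steps. Then $\inf_jq_j>0$ if and only if the set is finite, and finiteness is $\Sigma^0_2$-complete \cite{Soa}. Membership in $\Sigma^0_2$ is Lemma \ref{lem:usc}.
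\end{proof}

\begin{remark}\label{rem:dec}
\textbf{(Controllability itself is decidable)}
We recall the classical argument. By the theorems of Chow--Rashevskii and Nagano \cite{Nag}, a polynomial system is exactly controllable in $\Omega$ if and only if it is bracket generating at every point of $\Omega$. The $\mathbb Q[x]$-modules generated by the brackets of length at most $j$ form an increasing chain. By Noetherianity two consecutive terms eventually agree, and from then on the chain is constant. Gr\"obner bases detect when this happens. Tarski's algorithm then decides whether the resulting finite list of vector fields has rank $d$ throughout $\Omega$.
\end{remark}

\begin{remark}
\textbf{(Questions left open)}
On a ball we have shown that $\lambda_\Omega>0$ is undecidable. We do not know whether $\lambda_\Omega$ can be approximated there to a prescribed accuracy, since the proof of Theorem \ref{thm:gauss} uses the growth of the vector fields at infinity. The dimensions in both theorems come from Diophantine representations and are large. We have not determined the least dimension in which the test is undecidable.
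\end{remark}

\end{document}
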